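# Faster algorithms for residual energy path problems in energy-constrained capacitated networks

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Bi-objective: the Pareto front is computed in $O(m^2\sqrt{m+n\log n})$ time for any number of capacities
- Under the 5-clique hypothesis, $m^2\min\{r,\sqrt m\}$ is essentially optimal for combinatorial algorithms
- Single objective: a polynomial speed-up on dense networks with $n^{\Omega(1)}$ capacities

**Abstract**

This paper studies two problems on the energy left at the nodes after data are sent along a path in a network with $n$ nodes, $m$ arcs and $r$ distinct capacities. Calvete, del-Pozo and Iranzo maximize the minimum residual energy in $O(r(m+n\log n))$ time. They solve the bi-objective problem, which also minimizes the transmission time, in $O(rm(m+n\log n))$ time.

For the bi-objective problem, we compute the Pareto front in deterministic $O(m^2\sqrt{m+n\log n})$ time, together with a compact minimal complete set of efficient paths. Each path can then be listed in time proportional to its number of arcs. This is an improvement when $r$ exceeds $\sqrt m$, and it lowers the worst-case exponent of $m$ from $3$ to $5/2$. Under the combinatorial 5-clique hypothesis, the better of the old and new bounds is optimal for combinatorial algorithms, up to subpolynomial factors, over the whole range of $r$. With algebraic methods, the front can be found in $O(m^{2.4995})$ expected time. For the single objective problem, fast matrix multiplication gives a polynomial improvement whenever $m=\Theta(n^2)$ and $r=n^{\Omega(1)}$.

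*Keywords:* networks; quickest path; energy constraint; bi-objective optimization; cuttings; conditional lower bound

## 1. Introduction

The time needed to send a message along a path depends on the sum of the delays of its arcs and on the smallest of their capacities. Minimizing this time is the quickest path problem, which goes back to Moore [17] and to Chen and Chin [8].

Let $\mathcal G=[\mathcal N,\mathcal A]$ be a directed network with $n$ nodes and $m$ arcs, with no loops, parallel arcs or isolated nodes. An arc $a$ has a capacity $c(a)>0$ and a delay $l(a)\ge0$. The distinct capacities are $c_1<\dots<c_r$, so $r\le m$. A message of size $\sigma>0$ must travel from a node $s$ to another node $t$. Paths are always simple. If $l(P)$ is the total delay of an $s$–$t$ path $P$ and $c(P)$ is its smallest capacity, its transmission time is
$$T_\sigma(P)=l(P)+\sigma/c(P).$$

Calvete, del-Pozo and Iranzo [5] added a limited energy supply at each node. In [6] they considered the minimum residual energy $R_\sigma(P)$ after the transmission. Maximizing it is the maxmin energy-constrained path problem (mm-EPP). Minimizing $T_\sigma$ and maximizing $R_\sigma$ together is the minsum-maxmin bi-objective energy-constrained quickest path problem (msmm-EQPP). Writing
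$$S=m+n\log n,$$
they solve these problems in $O(rS)$ and $O(rmS)$ time, respectively [6, Theorems 7 and 12]. Faster bottleneck path and shortest path subroutines [10, 14] affect only the logarithmic terms, and we know of no earlier polynomial improvement of either bound. The methods of Pinto and Pascoal [19], for the related problem with two bottleneck objectives and one cost, also solve a shortest path problem for each threshold subnetwork they examine.

This paper proves the following results.

1. The Pareto front of the msmm-EQPP, and a compact representation of one efficient path per point, can be computed in $O(m^2\sqrt S)$ time (Theorem 9). For $r=\Theta(m)$, this reduces the exponent of $m$ from $3$ to $5/2$.
2. Together with [6], this gives the bound $m^2\min\{r,\sqrt m\}$, up to a logarithmic factor. Under the combinatorial 5-clique hypothesis, no combinatorial algorithm improves it by a polynomial factor (Theorem 13). The algebraic algorithm of [2] does bring the expected time for the front down to $O(m^{2.4995})$ (Corollary 10).
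3. Let $\mu\in(2,3)$ be an exponent for matrix multiplication. The mm-EPP can be solved in time
$$O\left(\min\left\{mn^{\mu-1},\ \frac{rn^2}{\min\{r,n\}^{(3-\mu)/(5-\mu)}}\right\}\log n\right)$$
(Theorem 5). This is polynomially below $rm$ when $m=\Theta(n^2)$ and $r=n^{\Omega(1)}$. It gives no gain on sparse networks.

Several ingredients come from earlier work. Shrinking a graph to the endpoints of the arcs that are about to change is a standard offline technique, going back to Eppstein [11]. Bringmann, Künnemann and Nusser [4] apply it to a sequence of graphs obtained by walking through an arrangement of curves. We apply it along the hierarchical cuttings of Chazelle [7], so that computations are shared across both the transmission rate and the energy threshold.

The lower bound extends the reduction of Saha, Vassilevska Williams, Xu and Ye [20] from 4-cliques to partially dynamic shortest paths. Their decreasing penalties and cyclic shifts are reused here. The new step is to select a fifth vertex through the term $\sigma/c(P)$.

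For the mm-EPP, the first term of the bound comes from offline dynamic reachability, where bounds of this kind are known [3, 22]. It gives nothing when $r\le n^{\mu-1}$. The second term comes from running searches in many different graphs at once. It borrows the periodic recomputation used in algebraic dynamic algorithms [9]. Multi-source reachability algorithms such as [21] treat a single graph.

Section 2 defines the problems and proves two basic lemmas. Sections 3 and 4 deal with the mm-EPP and the msmm-EQPP. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Preliminaries

Each node $u$ has a power $b_u>0$, and each arc $a=(u,v)$ has an energy rate $\omega(a)\ge0$. After transmitting along $a$ for $x$ time units, node $u$ is left with
$$e_a(x)=b_u-\omega(a)x.$$
For an $s$–$t$ path $P$, put
$$x(P)=\sigma/c(P),\qquad R_\sigma(P)=\min_{a\in P}e_a(x(P)).$$
The path is *feasible* if $R_\sigma(P)\ge0$. The two problems are
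$$\text{mm-EPP: }\max R_\sigma(P),\qquad\qquad \text{msmm-EQPP: }\big(\min T_\sigma(P),\ \max R_\sigma(P)\big),$$
both over the feasible paths.

The *image* of $P$ is $(T_\sigma(P),R_\sigma(P))$. A point $(T,R)$ *weakly dominates* $(T',R')$ if $T\le T'$ and $R\ge R'$. It *dominates* $(T',R')$ if, in addition, the two points differ. The *Pareto front* consists of the non-dominated images of feasible paths, and the paths with these images are *efficient*. A *minimal complete set* contains one path for each point of the front.

Arithmetic operations and comparisons on real numbers take unit time. Distances refer to the delays.

Let $x_j=\sigma/c_j$. For a point $q=(x,R)$ of the plane, define $\mathcal G(q)=[\mathcal N,\mathcal A(q)]$ by
$$\mathcal A(q)=\{a\in\mathcal A:\ \sigma/c(a)\le x,\ e_a(x)\ge R\}.$$
The networks $\mathcal G(x_j,0)$ are the networks $\mathcal G_j$ of [5, 6]. The relevant points form the set
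$$Q=\{(x_j,e_a(x_j)):\ 1\le j\le r,\ a\in\mathcal A,\ e_a(x_j)\ge0\},\qquad |Q|\le rm.$$

**Lemma 1.** *(i) If $R\ge0$ and $P$ is an $s$–$t$ path in $\mathcal G(x,R)$, then $P$ is feasible, $T_\sigma(P)\le l(P)+x$ and $R_\sigma(P)\ge R$.*

*(ii) If $P$ is feasible, then $q=(x(P),R_\sigma(P))$ belongs to $Q$ and $P$ is a path in $\mathcal G(q)$.*

*Proof.* In (i) we have $x(P)\le x$. Each $e_a$ is nonincreasing, so $e_a(x(P))\ge e_a(x)\ge R$ for all $a\in P$. Part (ii) follows from the definitions, since $x(P)$ is one of the $x_j$. □

**Lemma 2.** *Let $F$ and $Y$ be sets of arcs, and let $V\subseteq\mathcal N$ contain the endpoints of all arcs of $Y$. Form a network on $V$ consisting of the arcs of $Y$ and, for each $u,v\in V$ such that $u$ reaches $v$ in $[\mathcal N,F]$, an arc $(u,v)$ whose length is their distance in $[\mathcal N,F]$. This network has the same distances, and hence the same reachability, among the nodes of $V$ as $[\mathcal N,F\cup Y]$.*

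*Proof.* A path of $[\mathcal N,F\cup Y]$ between nodes of $V$ splits into arcs of $Y$ and subpaths in $F$ with both ends in $V$. Replacing each subpath by the corresponding new arc does not increase the length. Conversely, each new arc expands into a path in $F$ of the same length. □

## 3. The maxmin problem

Fix $\mu\in(2,3)$ such that two $n\times n$ integer matrices can be multiplied in $O(n^\mu)$ operations. One may take $\mu=2.372$ by [1], or any $\mu>9/4$ by the preprint [18]. A transitive closure can be computed in the same time [12]. Put $\theta=(3-\mu)/(5-\mu)$.

For $R\ge0$, let $\mathrm{Test}(R)$ be the task of finding an index $j$ such that $\mathcal G(x_j,R)$ has an $s$–$t$ path, or reporting that there is none. By Lemma 1, the test succeeds exactly when some feasible path has $R_\sigma(P)\ge R$. The main tool for the test is the following lemma.

**Lemma 3.** *Let $H,Y_1,\dots,Y_B$ be sets of arcs on $n$ nodes, where $1\le B\le n^{2/(5-\mu)}$. The nodes reachable from $s$ in each of the $B$ graphs $H\cup Y_i$ can be found in total time $O\big(n^2B^{(\mu-1)/2}+\sum_i|Y_i|\big)$.*

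*Proof.* Let $L=\lceil B^{(3-\mu)/2}\rceil$ and $\tau=\lceil n/L\rceil$. Since $BL\le2B^{(5-\mu)/2}\le2n$, we have $L\le B\le2\tau$. Split the nodes into $L$ groups of at most $\tau$ nodes, and store $H$ as an adjacency matrix.

We run a depth-first search from $s$ in each graph. A *step* looks for an unmarked out-neighbour of the node $u$ on top of the stack. If one exists, it is marked and pushed. Otherwise $u$ is popped. Each search ends after at most $2n$ steps. Search $i$ first tries the arcs of $Y_i$, keeping a pointer in each adjacency list, at a total cost of $O(n+|Y_i|)$. It remains to find unmarked out-neighbours in $H$.

The searches advance together, in at most $2L$ phases of $\tau$ steps each. At the start of a phase we compute, for each node $u$, group $\Gamma$ and search $i$, the number of out-neighbours of $u$ in $H$ that lie in $\Gamma$ and are unmarked in search $i$. For a fixed group, these counts are the entries of the product of an $n\times\tau$ matrix and a $\tau\times B$ matrix. Cutting into $B\times B$ blocks computes this product in $O(n\tau B^{\mu-2})$ time. All groups together therefore take $O(n^2B^{\mu-2})$ time per phase.

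In a step of search $i$ at node $u$, copy the $L$ counts for $u$ and $i$. Go through the at most $\tau$ nodes that this search has marked in the current phase. For each one that is an out-neighbour of $u$ in $H$, decrease the count of its group. The counts are now exact. If all are zero, $u$ has no unmarked out-neighbour in $H$. Otherwise, scanning a group with a positive count finds one. The step takes $O(L+\tau)=O(\tau)$ time.

Apart from the arcs of the sets $Y_i$, the total time is $O(Ln^2B^{\mu-2}+Bn\tau)=O(n^2B^{(\mu-1)/2})$. □

**Lemma 4.** *$\mathrm{Test}(R)$ can be carried out (a) in $O(rn^2/\min\{r,n\}^\theta)$ time, and (b) in $O(mn^{\mu-1})$ time.*

*Proof.* The numbers $x_j$ decrease with $j$. So for an arc $a$, the condition $\sigma/c(a)\le x_j$ holds on an initial segment of the indices, and $e_a(x_j)\ge R$ holds on a final segment. Thus $a$ belongs to $\mathcal G(x_j,R)$ for an interval of indices $j$. Binary search finds all these intervals in $O(m\log r)$ time, which is within both bounds.

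(a) Let $p=\min\{r,n\}$ and $B=\lfloor p^{2/(5-\mu)}\rfloor$. Split $\{1,\dots,r\}$ into $O(r/B)$ batches of at most $B$ consecutive indices. For each batch, let $H$ consist of the arcs whose interval contains the batch. Apply Lemma 3 with $Y_j=\mathcal A(x_j,R)\setminus H$ for the indices $j$ of the batch.

An arc can lie in $Y_j$ only if the batch of $j$ contains an end of its interval. Hence $\sum_{j=1}^r|Y_j|\le2Bm$, and the total time is $O(Bm+rn^2B^{(\mu-3)/2})$. Both terms are $O(rn^2p^{-\theta})$, because $Bm\le n^2p^{1-\theta}$ and $p\le r$.

(b) Starting from the empty graph, pass through $\mathcal G(x_1,R),\dots,\mathcal G(x_r,R)$, inserting or deleting one arc at a time. This produces a sequence of at most $2m+1$ graphs. For a range $J$ of consecutive graphs, let $F(J)$ be the set of arcs present in all of them. Let $V(J)$ consist of $s$, $t$ and the endpoints of the arcs that change within $J$. Then $|V(J)|\le2|J|$.

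Cut the sequence into $O(m/n)$ ranges of at most $n$ graphs. For each range $J$, compute the reachability among $V(J)$ in $[\mathcal N,F(J)]$ in $O(n^\mu)$ time. If $J'$ is a half of $J$, then $V(J')\subseteq V(J)$, and $F(J')$ is obtained from $F(J)$ by adding arcs that change within $J$. By Lemma 2, the same information for $J'$ takes $O(|J|^\mu)$ further time. Halving down to single graphs decides $s$–$t$ reachability in each of them. The costs decrease geometrically, so each initial range takes $O(n^\mu)$ time. □

The optimal value is found by the weighted median search used for selection in sorted lists [16].

**The algorithm A1**

*Step 0.* Run $\mathrm{Test}(0)$. If it fails, stop: there is no feasible path. Otherwise set $R^-=0$ and $R^+=\infty$.

*Step 1.* Call a pair $(a,j)$ *live* if $R^-<e_a(x_j)<R^+$. If there is none, go to Step 3. For each arc that has live pairs, take the median of their values $e_a(x_j)$, with their number as its weight. Let $R$ be the weighted median of these medians.

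*Step 2.* If $\mathrm{Test}(R)$ succeeds, set $R^-=R$. Otherwise set $R^+=R$. Go to Step 1.

*Step 3.* Return any $s$–$t$ path in $\mathcal G(x_j,R^-)$, where $j$ is the index found by the last successful test.

**Theorem 5.** *Algorithm A1 solves the mm-EPP deterministically in time*
$$O\big(\min\{mn^{\mu-1},\ rn^2/\min\{r,n\}^\theta\}\log n\big).$$

*Proof.* If the problem is feasible, its optimal value $R^*$ satisfies $R^-\le R^*<R^+$ throughout. Also, $R^*$ is one of the values $e_a(x_j)$. Hence $R^-=R^*$ once no pair is live, and the returned path is optimal by Lemma 1(i).

The values of each arc are sorted in $j$, so Step 1 takes $O(m(1+\log r))$ time using binary search and linear-time weighted selection. At least a quarter of the live pairs have value at most $R$, and at least a quarter have value at least $R$. Each iteration therefore removes at least a quarter of them. There are $O(\log(rm))=O(\log n)$ iterations, and Lemma 4 gives the bound. □

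For example, let $m=\Theta(n^2)$ and use [18]. For every $\varepsilon>0$, the time is $O(n^2r^{8/11+\varepsilon}\log n)$ when $r\le n$, compared with $O(n^2r)$ in [6]. When $r=\Theta(n^2)$, it is $O(n^{13/4+\varepsilon})$, compared with $O(n^4)$.

## 4. The minsum-maxmin bi-objective problem

Let $d(q)$ be the $s$–$t$ distance in $\mathcal G(q)$. For $q=(x,R)\in Q$ with $d(q)<\infty$, put $z(q)=(d(q)+x,\,R)$. Let $Z$ be the set of these points. The next lemma recasts the approach of [6] in the form needed here.

**Lemma 6.** *The Pareto front is the set of non-dominated points of $Z$. If $z(q)$ is such a point, every shortest $s$–$t$ path in $\mathcal G(q)$ is efficient and has image $z(q)$.*

*Proof.* Let $Z'$ be the set of images of feasible paths. By Lemma 1, every point of either set $Z$, $Z'$ is weakly dominated by a point of the other.

Let $z$ be non-dominated in one of the two sets, and let $z'$ be any point of the other set that weakly dominates $z$. Some $z''$ in the first set weakly dominates $z'$, and hence $z$. Thus $z''=z$, which forces $z'=z$. So $z$ belongs to the other set and is non-dominated there.

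Finally, by Lemma 1(i), a shortest path in $\mathcal G(q)$ is feasible and its image weakly dominates $z(q)$. If $z(q)$ is on the front, the image must equal $z(q)$. □

It remains to compute up to $rm$ distances $d(q)$ faster than one at a time. The points $q$ at which a given arc is present form the intersection of two half-planes. In a region crossed by few of the boundary lines, the networks $\mathcal G(q)$ therefore differ in few arcs. Such regions are provided by the following result.

**Lemma 7** (Chazelle [7]). *There is a constant $\rho>1$ with the following property. Given $N$ lines in the plane, let $h=\lceil\log_\rho N\rceil$. In deterministic $O(N^2)$ time one can construct subdivisions $\Xi_0,\dots,\Xi_h$ of the plane into closed, possibly unbounded triangles, called cells, such that:*

1. *$\Xi_0$ has the whole plane as its only cell, and $\Xi_i$ has $O(\rho^{2i})$ cells;*
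2. *the interior of each cell of $\Xi_i$ is crossed by at most $N/\rho^i$ lines, and the list of these lines is computed;*
3. *for $i\ge1$, each cell of $\Xi_i$ lies in one cell of $\Xi_{i-1}$, its parent, and each cell has $O(1)$ children.*

We first move the boundary lines off the points of $Q$. Let $\eta$ be half the smallest positive difference between two of the numbers $x_j$ and $e_a(x_j)$, or $\eta=1$ if these numbers are all equal. Associate with each arc the open wedge
$$W(a)=\{(x,R):\ x>\sigma/c(a)-\eta,\ \ R<e_a(x)+\eta\}.$$
For $q=(x,R)\in Q$, each of the numbers $x-\sigma/c(a)$ and $e_a(x)-R$ is either nonnegative or at most $-2\eta$. Hence $q$ lies on neither of the two lines defining $W(a)$, and
$$a\in\mathcal A(q)\iff q\in W(a).\tag{1}$$
Both facts survive an infinitesimal perturbation of the lines, so degenerate positions can be handled symbolically.

Apply Lemma 7 to these $2m$ lines. For a cell $\Delta$, define:

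- $X(\Delta)$, the set of arcs with at least one of their two lines crossing the interior of $\Delta$;
- $F(\Delta)$, the set of arcs $a$ such that $W(a)$ contains the interior of $\Delta$;
- $V(\Delta)$, the set formed by $s$, $t$ and the endpoints of the arcs of $X(\Delta)$;
- $D_\Delta$, the matrix of distances among the nodes of $V(\Delta)$ in $[\mathcal N,F(\Delta)]$.

Membership in $F(\Delta)$ can be tested in constant time.

**Lemma 8.** *(i) If $\Delta'$ is a child of $\Delta$, then $V(\Delta')\subseteq V(\Delta)$ and $F(\Delta)\subseteq F(\Delta')\subseteq F(\Delta)\cup X(\Delta)$.*

*(ii) If $q\in Q\cap\Delta$, then $F(\Delta)\subseteq\mathcal A(q)\subseteq F(\Delta)\cup X(\Delta)$.*

*Proof.* If $a\notin X(\Delta)$, the interior of $\Delta$ lies on one side of each line of $a$. So it is either contained in $W(a)$ or disjoint from it. In particular, it is disjoint from $W(a)$ whenever $a\notin F(\Delta)\cup X(\Delta)$. Part (i) follows because the interior of $\Delta'$ is a nonempty subset of the interior of $\Delta$.

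For (ii), recall that $q$ lies on no line. Thus a small disc around $q$ is contained in $W(a)$ or is disjoint from it. This disc meets the interior of $\Delta$, and (1) gives both inclusions. □

**The algorithm A2**

*Step 0.* Construct $Q$, the wedges and $\Xi_0,\dots,\Xi_h$. Set $k=\sqrt S$, and let $i_0$ be the least $i\ge0$ with $2m/\rho^i\le k$.

*Step 1.* For each $\Delta\in\Xi_{i_0}$, compute $D_\Delta$ by running Dijkstra's algorithm in $[\mathcal N,F(\Delta)]$ from every node of $V(\Delta)$.

*Step 2.* For $i=i_0+1,\dots,h$, treat each $\Delta'\in\Xi_i$, with parent $\Delta$, as follows. Form the network of Lemma 2 on $V(\Delta)$ from $D_\Delta$ and $Y=F(\Delta')\cap X(\Delta)$. Compute all its distances by the Floyd–Warshall algorithm, and restrict them to $V(\Delta')$ to obtain $D_{\Delta'}$.

*Step 3.* For each $q\in Q$, descend the hierarchy to a cell $\Delta\in\Xi_h$ containing $q$. Compute $d(q)$ in the network of Lemma 2 formed from $D_\Delta$ and $Y=\mathcal A(q)\cap X(\Delta)$.

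*Step 4.* Sort $Z$ and extract its non-dominated points, keeping one $q$ for each.

**Theorem 9.** *Algorithm A2 computes the Pareto front of the msmm-EQPP deterministically in $O(m^2\sqrt{m+n\log n})$ time. Within the same time it can store a minimal complete set of efficient paths, so that each of them can be listed in time proportional to its number of arcs.*

*Proof.* By Lemma 8, $F(\Delta')=F(\Delta)\cup Y$ in Step 2, and $\mathcal A(q)=F(\Delta)\cup Y$ in Step 3. Lemma 2 and induction on $i$ show that all matrices $D_\Delta$ and all distances $d(q)$ are correct. By Lemma 6, Step 4 returns the Pareto front.

Step 0 takes $O(m^2+rm\log m)$ time, including the sorting that finds $\eta$. Since $1\le k=O(m)$, we have $i_0\le h$ and $\rho^{i_0}=O(m/k)$. Step 1 thus treats $O(m^2/k^2)$ cells. Each requires $O(k)$ shortest path computations, which take $O(S)$ time each [13]. So Step 1 costs $O(m^2S/k)$.

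At level $i$, Step 2 treats $O(\rho^{2i})$ networks with $O(m/\rho^i)$ nodes each. Its total cost is
$$O\Big(\sum_{i>i_0}\rho^{2i}(m/\rho^i)^3\Big)=O(m^3/\rho^{i_0})=O(m^2k).\tag{2}$$
In Step 3 the descent takes $O(\log m)$ time and the final network has $O(1)$ nodes. Hence Steps 3 and 4 cost $O(rm\log m)$. As $r\le m$, the total time is
$$O(m^2S/k+m^2k+m^2\log m)=O(m^2\sqrt S).$$

To obtain the paths, replace each delay $l(a)$ by the pair $(l(a),1)$. Pairs are added componentwise and compared lexicographically. The first components of the distances are unchanged. Every cycle now has positive length, so every shortest walk is a simple path.

Each finite length formed in Steps 1–3 is the length of the empty walk, of a single arc, or of the concatenation of two walks formed earlier. Whenever two nonempty walks are concatenated, store a record pointing to both. This costs constant time per addition. The record for $d(q)$ unfolds into a binary tree whose leaves, in order, are the arcs of a shortest $s$–$t$ walk in $\mathcal G(q)$. That walk is a path, and traversing the tree lists it in linear time. By Lemma 6, the paths for the points $q$ kept in Step 4 form a minimal complete set. □

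**Corollary 10.** *Let $2<\alpha\le3$, and suppose that all distances in a real-weighted digraph with $N$ nodes can be computed in $O(N^\alpha)$ time. Then the Pareto front can be computed in $O(m^2S^{(\alpha-2)/(\alpha-1)})$ time. In particular, a Las Vegas algorithm computes it in $O(m^{2.4995})$ expected time. In both cases, a path for any chosen point can be recovered in $O(S)$ further time.*

*Proof.* Use the assumed algorithm in Step 2. The sum in (2) becomes
$$\sum_{i>i_0}\rho^{2i}(m/\rho^i)^\alpha=O(m^2k^{\alpha-2}),$$
and we take $k=S^{1/(\alpha-1)}=O(m)$. Alman and Vassilevska Williams [2, Theorem 2] give a Las Vegas algorithm for real weights with expected time $O(N^{2.998})$. The numerical bound follows since $0.998/1.998<0.4995$ and $S=O(m\log m)$. By Lemma 6, a path is recovered by one shortest path computation in $\mathcal G(q)$. □

**Remark 11.** The compact representation in Theorem 9 cannot be avoided in general. Take $p\ge r$ and $\sigma=1$. Join three parts in series: routes $s\to u_j\to v$ for $1\le j\le r$, routes $v\to w_i\to v'$ for $1\le i\le p$, and a chain of $p$ arcs from $v'$ to $t$. Assign the following data.

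- Arc $(s,u_j)$ has capacity $1/j$ and delay $2(r-j)$.
- Arc $(v,w_i)$ has delay $ir$.
- Arc $(w_i,v')$ has energy rate $1$, and node $w_i$ has power $(i+1)r$.
- All other delays and rates are $0$, all other capacities are $1$, and all other powers are $(p+1)r$.

The path through $u_j$ and $w_i$ has $R_\sigma=(i+1)r-j$ and $T_\sigma=R_\sigma+r$. These $pr$ images are distinct and non-dominated. Thus the front has $\Theta(rm)$ points, and writing out all the paths takes $\Theta(rm^2)$ time.

On the other hand, a minimal complete set never has more than $rmn$ arcs in total. So when $m=\Theta(n^2)$, Theorem 9 yields even the explicit list in $O(m^{5/2})$ time.

## 5. A conditional lower bound for the bi-objective problem

The *combinatorial 5-clique hypothesis* states that, for every $\varepsilon>0$, no combinatorial algorithm detects a 5-clique in an $N$-vertex graph in $O(N^{5-\varepsilon})$ time; see [15, 20]. As usual, "combinatorial" is an informal term that excludes algebraic methods such as fast matrix multiplication. Algorithm A2 and the algorithms of [6] are combinatorial. The reduction itself does not depend on this notion.

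**Lemma 12.** *Consider a complete 5-partite graph with first part $\{0,\dots,g-1\}$ and four further parts indexed by $\{0,\dots,N-1\}$, where $g\le N$. Let its edge weights be integers in $[0,W]$. In $O(N^2)$ time one can build an acyclic instance of the msmm-EQPP with $n=O(N)$, $N^2\le m=O(N^2)$ and $r=g$, whose Pareto front determines the minimum weight of a 5-clique. This weight can be read off in time linear in $N^2$ plus the size of the front.*

*Proof.* Write $w_{hh'}(y,z)$ for the weight of the edge between vertex $y$ of part $h$ and vertex $z$ of part $h'$. Set
$$M=10W+1,\qquad\Lambda=8MgN^2,\qquad\sigma=1,$$
and give every node the power $N^2$.

Each arc has a *base weight*, a *penalty* and a *level*. Its delay is its base weight plus its penalty, and its energy rate is its level divided by $\Lambda$. There are four types of arcs.

| Type | Label | Capacity | Level | Penalty |
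|---|---|---|---|---|
| plain | none | $1/\Lambda$ | $0$ | $0$ |
| A | $0\le i<g$ | $1/(\Lambda+8Mi)$ | $0$ | $M(g-1-i)$ |
| B | $0\le i<N$ | $1/\Lambda$ | $iN$ | $M(N-1-i)$ |
| C | $0\le i<N^2$ | $1/\Lambda$ | $i$ | $M(N^2-1-i)$ |

The network is layered, and each layer is a copy of $\{0,\dots,N-1\}$. It is assembled from the following blocks.

- $A_h$ has three layers. For each $y$ and each $0\le i<g$, it has an arc $y\to(y+i)\bmod N$ from the first layer to the second, with base weight $w_{1h}(i,y)$. It also has an arc $y\to(y-i)\bmod N$ from the second layer to the third, with base weight $0$. Both arcs have type A and label $i$.
- $B_h$ is defined in the same way, with $0\le i<N$, arcs of type B and base weights $w_{2h}(i,y)$.
- $E_{hh'}$ has two layers and all plain arcs $y\to z$, with base weights $w_{hh'}(y,z)$.
- $C$ has two layers and all arcs $y\to z$, with type C, label $yN+z$ and base weight $w_{23}(y,z)$.
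- $C'$ has two layers and all arcs $z\to y$, with type C, label $yN+z$ and base weight $0$.

Concatenate the blocks in the order
$$A_2,\ C,\ A_3,\ E_{34},\ A_4,\ B_4,\ E_{45},\ A_5,\ B_5,\ E_{53},\ C',$$
identifying the last layer of each block with the first layer of the next. Join $s$ to every node of the first layer, and every node of the last layer to $t$, by plain arcs of base weight $0$. The network has the stated size and no parallel arcs. Every $s$–$t$ path has eight arcs of type A, four of type B and two of type C.

For such a path $P$, let $i(P)$ be its largest type A label and $\lambda(P)$ its largest level. Then $x(P)=\Lambda+8Mi(P)$, and so
$$R_\sigma(P)=N^2-\lambda(P)-\lambda(P)\,8Mi(P)/\Lambda.$$
By the choice of $\Lambda$, the last term subtracted lies in $[0,1)$. Hence
$$N^2-\lambda(P)-1<R_\sigma(P)\le N^2-\lambda(P).\tag{3}$$
In particular, every $s$–$t$ path is feasible.

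Fix vertices $y_2$ and $y_3$ of parts 2 and 3, and let $\lambda=y_2N+y_3$. By (3), $R_\sigma(P)>N^2-\lambda-1$ holds exactly when $\lambda(P)\le\lambda$. For a path with this property, adding the penalties to $x(P)$ gives
$$T_\sigma(P)=T_\lambda+M\xi(P)+\beta(P).\tag{4}$$
Here $\beta(P)\ge0$ is the total base weight of $P$, and
$$T_\lambda=\Lambda+M\big[8(g-1)+4(N-1-y_2)+2(N^2-1-\lambda)\big],$$
$$\xi(P)=\sum_{\text{type A}}(i(P)-i)+\sum_{\text{type B}}(y_2-i)+\sum_{\text{type C}}(\lambda-i).$$
The sums run over the arcs of $P$, and $i$ denotes the label of the arc. Every summand is a nonnegative integer. For type B, this holds because $iN\le\lambda$ implies $i\le y_2$.

Suppose that $\xi(P)=0$. Then all type A labels have a common value $y_1$, all type B labels equal $y_2$, and both type C labels equal $\lambda$. So $P$ leaves each three-layer block at the index where it entered. It crosses $C$ from $y_2$ to $y_3$ and crosses $C'$ from $y_3$ to $y_2$. For some $y_4$ and $y_5$, it therefore crosses $E_{34}$, $E_{45}$ and $E_{53}$ by the arcs $y_3\to y_4$, $y_4\to y_5$ and $y_5\to y_3$.

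The base weights collected along $P$ are those of the edges between the parts
$$12,\ 23,\ 13,\ 34,\ 14,\ 24,\ 45,\ 15,\ 25,\ 53.$$
Thus $\beta(P)$ is the weight of the clique $(y_1,\dots,y_5)$. Conversely, every choice of $y_1,y_4,y_5$ gives such a path, with $\lambda(P)=\lambda$ and $\xi(P)=0$.

Every clique has weight less than $M$. It follows from (4) that
$$\min\{T_\sigma(P):\ R_\sigma(P)>N^2-\lambda-1\}-T_\lambda$$
is the least weight of a clique containing $y_2$ and $y_3$. This minimum is attained at a point of the Pareto front. Grouping the points of the front by $\lambda(P)=\lfloor N^2-R_\sigma(P)\rfloor$ and taking prefix minima gives these values for all $\lambda$ in the stated time. The smallest of them is the answer. □

**Theorem 13.** *Let $0\le\gamma\le1$ and $0<\varepsilon<1$. Suppose that the Pareto front of the msmm-EQPP can be computed in*
$$O\big(m^{2+\min\{\gamma,1/2\}-\varepsilon}\big)$$
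*time on instances with $r\le m^\gamma$. Then a 5-clique in an $N$-vertex graph can be detected in $O(N^{5-2\varepsilon})$ time, by a combinatorial reduction. Hence, under the combinatorial 5-clique hypothesis, no combinatorial algorithm attains this running time. This holds even for acyclic networks with $n=O(\sqrt m)$ whose data are ratios of polynomially bounded integers.*

*Proof.* Take five copies of the vertex set. Give a pair of vertices from different copies weight $0$ if they are adjacent in the original graph, and weight $1$ otherwise. The original graph has a 5-clique exactly when the minimum clique weight is $0$.

Let $g=\lfloor N^{\min\{2\gamma,1\}}\rfloor$, and split the first copy into $O(N/g)$ sets of at most $g$ vertices. Apply Lemma 12 to each set, with $W=1$. Each resulting instance has $r\le N^{2\gamma}\le m^\gamma$. It is built, solved and decoded in $O(gN^{4-2\varepsilon})$ time. The total time is $O(N^{5-2\varepsilon})$. □

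## 6. Conclusions

The Pareto front of the msmm-EQPP can be computed combinatorially in time $m^2\min\{r,\sqrt m\}$, up to a logarithmic factor. The algorithm of [6] gives this bound for $r\le\sqrt m$, and Algorithm A2 gives it for larger $r$. Under the combinatorial 5-clique hypothesis, the exponent is optimal for combinatorial algorithms in both ranges. Subcubic algorithms for all-pairs distances bring the worst-case exponent below $5/2$, and any further progress on them carries over through Corollary 10.

For the mm-EPP, the bound of [6] has been improved by a polynomial factor on dense networks with $n^{\Omega(1)}$ capacities. Whether such an improvement exists on sparse networks remains open. All the results are worst-case asymptotic bounds, and the algorithms have not been tested experimentally.
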